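# On the generation of signed Laplacians by pseudoinversion and Kron reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The class of eventually exponentially positive symmetric signed Laplacians contains the Laplacians of connected nonnegative undirected graphs, and is closed under pseudoinversion and Kron reduction. In this paper we show that it is the smallest class with these properties. Each of its members on $n\ge3$ nodes is obtained from a nonnegative undirected graph, of unrestricted size, by Kron reductions and at most $2n-4$ pseudoinversions, and this number is optimal. Strongly connected, weight balanced nonnegative digraphs generate exactly the Laplacians whose symmetric part is positive semidefinite of corank 1. For $n\ge4$ the worst case then takes $2n-4$ or $2n-3$ pseudoinversions. If one matrix addition is allowed, a single pseudoinversion suffices in both settings.

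## I. INTRODUCTION

Pseudoinversion and Kron reduction are two basic operations on the Laplacian of a network. The first gives the effective resistances [1], and the second eliminates nodes while preserving them [2]. Kron reduction keeps edge weights nonnegative, whereas pseudoinversion does so only in special cases, see e.g. [3]. Combining the two gives matrices that neither gives alone. Take for instance the weighted star

$$
L=\begin{bmatrix}2&0&-2&0\\0&5&-5&0\\-2&-5&16&-9\\0&0&-9&9\end{bmatrix}.
$$

If we pseudoinvert $L$, eliminate node 4 and pseudoinvert again, we get

$$
X=\begin{bmatrix}3&1&-4\\1&6&-7\\-4&-7&11\end{bmatrix},\qquad
X^\dagger=\frac1{153}\begin{bmatrix}31&-23&-8\\-23&22&1\\-8&1&7\end{bmatrix}.
$$

Both matrices have a positive off-diagonal entry, so $X$ is neither the Laplacian of a nonnegative graph nor the pseudoinverse of one.

Fontan and Altafini [4], [5] found a class that this process cannot leave. Building on [6], they showed that the eventually exponentially positive symmetric Laplacians are closed under both operations. They also proved closure under pseudoinversion for weight balanced digraphs, and proposed eventual exponential positivity as the natural setting for ordinary Laplacians. Kron reduction has since been extended to nonnegative digraphs [7] and related to the symmetrized pseudoinverse [8]. These works identify properties that the operations preserve. To our knowledge the converse question has not been asked.

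This paper asks which signed Laplacians the two operations actually produce, and how many pseudoinversions they need. For undirected graphs the whole class of [4] is produced, and the worst case on $n\ge3$ nodes is exactly $2n-4$. For weight balanced digraphs the class of [4] is too large: one gets precisely the Laplacians whose symmetric part is positive semidefinite of corank 1. For $n\ge4$ we determine the directed worst case to within one. Both counts come from the same fact: after the first two pseudoinversions, each further pair has, up to closure, exactly the power of one rank-one update (of prescribed sign, in the undirected case).

The closest realization results that we know use additional kinds of elements. Passive multiports are classically built from resistors, ideal transformers and gyrators [9], and there are analogous theorems for elastic networks [10]. We borrow the view of a transformer as a linear constraint. Here, however, a pair of pseudoinversions supplies only constraints of one fixed form, and there are no gyrators.

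## II. PRELIMINARIES

### A. Linear algebraic preliminaries

Vectors and matrices are real. They are indexed by finite node sets and are padded with zeros when regarded on a larger set. Throughout, $V\subseteq W$ are node sets, $n=|V|\ge2$ and $\beta=W\setminus V$. Submatrices are denoted $Z[V,\beta]$, and $Z[V]=Z[V,V]$. For a vector, or a matrix $N$ with only its rows indexed by nodes, $N[V]$ selects rows.

The all-ones vector on $V$ is $\mathbf 1_V$, and $\Pi_V=I_V-\mathbf 1_V\mathbf 1_V^T/n$. Subscripts are dropped when clear. We write $Z_s=(Z+Z^T)/2$, and call $Z$ positive definite (pd) or positive semidefinite (psd) if $Z_s$ is. The Moore–Penrose pseudoinverse of $Z$ is $Z^\dagger$.

### B. Signed graphs

A signed digraph with weights $a_{ij}$, $i\ne j$, has the Laplacian $L$ defined by $(Lx)_i=\sum_j a_{ij}(x_i-x_j)$. It is *weight balanced* if $L^T\mathbf 1=0$, and then

$$
L_s=\tfrac12\sum_{i,j}a_{ij}(e_i-e_j)(e_i-e_j)^T. \tag{1}
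$$

Let $\mathcal P(V)$ be the set of weight balanced signed Laplacians on $V$ whose symmetric part is psd of corank 1. It is open in the space of weight balanced Laplacians. Closures, denoted by a bar, are taken inside $\mathcal P(V)$.

Let $\mathcal D_0(V)$ consist of the members of $\mathcal P(V)$ with nonpositive off-diagonal entries. These are the Laplacians of the strongly connected, weight balanced nonnegative digraphs. Its symmetric members form $\mathcal U_0(V)$. Omitting $V$ means that all node sets are allowed.

### C. Eventual exponential positivity

We call a Laplacian $L$ *eventually exponentially positive* (EEP) if $e^{-Lt}$ is entrywise positive for all large $t$. We use the following facts from [4, Sec. III]:

- A weight balanced EEP Laplacian has corank 1.
- Every member of $\mathcal P$ is EEP.
- A symmetric Laplacian is EEP if and only if it belongs to $\mathcal P$.

### D. Kron reduction and depth

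For $Z\in\mathcal P(W)$ the block $Z[\beta]$ is pd. The *Kron reduction* and the *compression* of $Z$ onto $V$ are

$$
K_V(Z)=Z[V]-Z[V,\beta]Z[\beta]^{-1}Z[\beta,V],\qquad C_V(Z)=\Pi_VZ[V]\Pi_V .
$$

The next lemma is a form of the known invariance of effective resistance [2], [7].

**Lemma 1.** *If $Z\in\mathcal P(W)$, then $Z^\dagger$, $K_V(Z)$ and $C_V(Z)$ belong to $\mathcal P$, and $C_V(Z)=K_V(Z^\dagger)^\dagger$.*

*Proof.* The matrix $Z^\dagger$ inverts $Z$ on $\mathbf 1^\perp$ and annihilates $\mathbf 1$, so $Z^\dagger\in\mathcal P$. For $x,y\in\mathbb R^V$, we have $y=K_V(Z)x$ exactly when $Zf=y$ for some $f$ with $f[V]=x$. In that case $\mathbf 1^Ty=0$ and $x^Ty=f^TZf$, and $x=\mathbf 1$ gives $y=0$. Hence $K_V(Z)\in\mathcal P$. Taking $f=Z^\dagger y$ with $y\perp\mathbf 1$ gives $K_V(Z)^\dagger=C_V(Z^\dagger)$. Now replace $Z$ by $Z^\dagger$. ∎

All three operations are continuous on $\mathcal P(W)$.

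**Definition 1.** The class $\mathcal D_k$ (respectively $\mathcal U_k$) consists of the matrices obtained from a member of $\mathcal D_0$ (respectively $\mathcal U_0$) by $k$ pseudoinversions and any number of Kron reductions, in any order. The *depth* $d(X)$ is the least $k$ with $X\in\mathcal D_k$. The *undirected depth* $d_u(X)$ is the least $k$ with $X\in\mathcal U_k$.

Clearly $\mathcal D_k\subseteq\mathcal D_{k+2}$, $\mathcal U_k\subseteq\mathcal U_{k+2}$ and $d\le d_u$. Put

$$
\mathcal M(V)=\{C_V(Z):\ Z\in\mathcal D_0(W),\ W\supseteq V\}\supseteq\mathcal D_0(V).
$$

Merging all nodes of $\beta$ leaves $Z[V]$ unchanged, so in this definition we may take $W=V$ or $W=V\cup\{g\}$.

Kron reductions compose and preserve $\mathcal D_0$ [7, Sec. 3]. Hence $\mathcal D_1$ consists of the pseudoinverses of members of $\mathcal M$. For $k\ge2$, $\mathcal D_k$ is obtained from $\mathcal M$ by Kron reductions and $k-2$ pseudoinversions. The same holds for $\mathcal U_k$, with $Z$ symmetric.

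### E. Kron reduction with constraints

Call a subspace $\Lambda\subseteq\mathbf 1_W^\perp$ *admissible* for $V$ if none of its nonzero vectors is supported on $V$. Let the columns of $N$ be a basis of such a subspace. For $Z\in\mathcal P(W)$ and $x,y\in\mathbb R^V$ consider the system

$$
Zf+N\lambda=y,\qquad N^Tf=0,\qquad f[V]=x. \tag{2}
$$

Eliminating $f[\beta]$ gives $y=K_V(Z)x+P\lambda$ and $N^Tf=Q^Tx-\Gamma\lambda$, where

$$
\begin{aligned}
P&=N[V]-Z[V,\beta]Z[\beta]^{-1}N[\beta],\\
Q^T&=N[V]^T-N[\beta]^TZ[\beta]^{-1}Z[\beta,V],\\
\Gamma&=N[\beta]^TZ[\beta]^{-1}N[\beta].
\end{aligned}
$$

Admissibility makes $\Gamma$ pd. So for each $x$ the system has a unique solution, and $y=K_V(Z;\Lambda)x$ with

$$
K_V(Z;\Lambda)=K_V(Z)+P\,\Gamma^{-1}Q^T. \tag{3}
$$

This matrix is continuous in $(Z,N)$. It lies in $\mathcal P(V)$ by the argument of Lemma 1, since again $x^Ty=f^TZf$. Relaxing the constraint to $N^Tf=E\lambda$, with $E$ psd, only replaces $\Gamma$ by $\Gamma+E$.

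A *pendant node* at $i$ is a new node joined to $i$ by an undirected edge. The *cluster* of $i$ consists of $i$ and its pendant nodes.

**Lemma 2.** *Let $Z\in\mathcal P(W)$.*

1. *Let $V\subseteq V'\subseteq W$, let $\Lambda$ be admissible for $V'$, and let $\Lambda'\subseteq\mathbb R^{V'}$ be admissible for $V$. Then $K_V(K_{V'}(Z;\Lambda);\Lambda')=K_V(Z;\Lambda+\Lambda')$.*
2. *$C_V(Z)=K_V(Z;\Lambda)$ for $\Lambda=\operatorname{span}\{\mathbf 1_V-ne_g:g\in\beta\}$.*
3. *Let $N,\Lambda$ be as in (2), and let $Z_\varepsilon$ arise from $Z$ by attaching pendant nodes with weights $1/\varepsilon$. Suppose that summing the rows of $\tilde N$ over each cluster gives $N$. Then $K_V(Z_\varepsilon;\operatorname{range}\tilde N)\to K_V(Z;\Lambda)$ as $\varepsilon\to0$.*

*Proof.* 1) If $\ell+\ell'$ is supported on $V$, with $\ell\in\Lambda$ and $\ell'\in\Lambda'$, then $\ell$ is supported on $V'$. So $\ell=0$, and then $\ell'=0$. Thus $\Lambda+\Lambda'$ is admissible. Substituting one system (2) into the other gives the identity.

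2) Here $\Lambda$ consists of the vectors of $\mathbf 1^\perp$ that are constant on $V$. For $x\perp\mathbf 1$, system (2) is solved by $f=x$ and $y=\Pi_VZ[V]x$.

3) If $\tilde N\lambda$ is supported on $V$, so is $N\lambda$, and $\lambda=0$. Hence the columns of $\tilde N$ are a basis of an admissible subspace. The equation at a pendant node $w$ of $i$ reads $f_w=f_i-\varepsilon(\tilde N\lambda)_w$. Summing the equations over clusters gives $Zf[W]+N\lambda=y$. The constraint becomes $N^Tf[W]=\varepsilon N_0^TN_0\lambda$, where $N_0$ collects the pendant rows of $\tilde N$. This is a relaxation with $E\to0$. ∎

## III. LAPLACIANS GENERATED BY PSEUDOINVERSION AND KRON REDUCTION

In this section we identify the generated classes and bound the depth. The lemmas for digraphs also record the symmetric variants needed in Section III-B.

### A. Directed signed network case

**Theorem 1.** *For a signed Laplacian $X$ on $n\ge2$ nodes, the following conditions are equivalent:*

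*(i) $X$ is obtained from a member of $\mathcal D_0$ by pseudoinversions and Kron reductions;*

*(ii) $X$ is weight balanced and $X_s$ is psd of corank 1;*

*(iii) $X\in\mathcal D_{2n-2}$.*

*Furthermore, for $n\ge4$,*

$$
2n-4\le\max_{X\in\mathcal P(V)}d(X)\le2n-3 .
$$

Theorem 1 follows from a description of what two pseudoinversions can do. For $Y\in\mathcal P(V)$ let

$$
\mathcal B(Y)=\{X\in\mathcal P(V):\operatorname{rank}(X-Y)\le1\}.
$$

For symmetric $Y$, let $\mathcal B_\pm(Y)$ consist of the members of $\mathcal P(V)$ of the form $Y\pm vv^T$. These maps act on classes by taking unions, and $\mathcal B^m$ is the $m$-th iterate.

**Theorem 2.** *For $k\ge0$, $\mathcal D_{k+2}\subseteq\mathcal B(\mathcal D_k)$. For $k\ge2$, $\mathcal B(\overline{\mathcal D_k})\subseteq\overline{\mathcal D_{k+2}}$.*

We prepare the proofs with some lemmas. The first shows that rank-one updates can be moved through the operations in both directions.

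**Lemma 3.** *Let $Z\in\mathcal P(W)$ and $Y\in\mathcal P(V)$.*

1. *If $\Phi$ is pseudoinversion, $C_V$ or $K_V$, then $\Phi(\mathcal B(Z))=\mathcal B(\Phi(Z))$. For symmetric $Z$ the same holds for $\mathcal B_\pm$, except that pseudoinversion exchanges the signs.*
2. *$\mathcal B^m(Y)=\{X\in\mathcal P(V):\operatorname{rank}(X-Y)\le m\}$.*

*Proof.* 1) Pseudoinversion is an involution of $\mathcal P(W)$ satisfying $X^\dagger-Z^\dagger=X^\dagger(Z-X)Z^\dagger$, and it reverses the semidefinite order on symmetric members. This settles the first case.

For $C_V$, the inclusion $\subseteq$ is clear. Conversely, let $X=C_V(Z)+D\in\mathcal B(C_V(Z))$. Let $F$ be the space of vectors supported on $V$ and orthogonal to $\mathbf 1$, and let $F'=(Z_sF)^\perp$. Since $Z_s$ is pd on $F$, we have $\mathbb R^W=F\oplus F'$, and $\mathbf 1\in F'$. Let $S$ be the projection onto $F$ along $F'$, and put $\hat X=Z+S^TDS$. This matrix is weight balanced, and

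$$
(x+h)^T\hat X(x+h)=x^TXx+h^TZh\qquad(x\in F,\ h\in F').
$$

Hence $\hat X\in\mathcal B(Z)$, and $C_V(\hat X)=X$. If $D=\pm vv^T$, then $S^TDS$ has the same form. The case of $K_V$ now follows from Lemma 1.

2) Only $\supseteq$ needs proof, and we use a Cayley transform. Regard members of $\mathcal P(V)$ as bilinear forms on $\mathbf 1^\perp$, written in a basis in which $Y_s=I$. Put

$$
\Theta(X)=I-2(X+Y^T)^{-1}=(X-Y)(X+Y^T)^{-1}.
$$

The identity $\|(X+Y^T)x\|^2-\|(X-Y)x\|^2=4x^TXx$ shows that $\Theta$ is a bijection from the pd matrices onto the matrices of spectral norm less than 1. It preserves ranks of differences, and $\Theta(Y)=0$. The preimages of the partial sums of a singular value decomposition of $\Theta(X)$ join $Y$ to $X$ in $\operatorname{rank}(X-Y)$ rank-one steps. ∎

Next, one constraint realizes any rank-one update that stays in $\mathcal P$. Updates $vv^T$ with $v\perp\mathbf 1$ are easy. If $Z$ is $L\in\mathcal D_0(V)$ with a pendant node $w$ of weight 1 at any node $i$, then (3) gives

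$$
L+vv^T=K_V\big(Z;\operatorname{span}(v-e_i+e_w)\big). \tag{4}
$$

For the other updates we use long directed paths.

**Lemma 4.** *If $L\in\mathcal D_0(V)$ and $X\in\mathcal B(L)$, then $X=K_V(Z;\Lambda)$ for some $Z\in\mathcal D_0$ and some admissible $\Lambda$ of dimension 1. If $L\in\mathcal U_0$ and $X\in\mathcal B_+(L)$, one can take $Z\in\mathcal U_0$.*

*Proof.* The second statement is (4). For the first, write $X=L+pq^T$ with $p,q\perp\mathbf 1$, scaled so that $p^T(L_s)^\dagger p=q^T(L_s)^\dagger q$. Put

$$
z=(L_s)^\dagger(p-q),\qquad \kappa=z^TLz=z^T(p-q).
$$

Since $z^T(p+q)=0$, we have $z^TXz=\kappa-\kappa^2/4$. As $X\in\mathcal P$, this forces $\kappa<4$. Choose a positive integer $h$ with $\gamma=(1+1/h)\kappa/4<1$.

Replace each edge of weight $a_{ij}>0$ by a path through its own $h$ new nodes $w_1,\dots,w_h$, with

$$
a_{iw_1}=a_{w_1w_2}=\dots=a_{w_hj}=a_{ij}.
$$

Also attach a pendant node $w_0$ at node 1, with weight $1/(1-\gamma)$. This defines $Z\in\mathcal D_0$.

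Let $s_{ij}=a_{ij}(z_i-z_j)/2$. Define $\ell$ to be $s_{ij}/h$ on each new node of the path for $(i,j)$, to be $1$ at $w_0$, and to satisfy

$$
\ell[V]=p-e_1-\sum_{i,j}s_{ij}e_i .
$$

Then $\ell\perp\mathbf 1$, and $\Lambda=\operatorname{span}(\ell)$ is admissible.

The matrix $Z[\beta]$ is block diagonal. The inverse of the block of a path is upper triangular, with all entries on and above the diagonal equal to $1/a_{ij}$. Consequently $K_V(Z)=L$. The path contributes $s_{ij}e_i$ to $P$, $s_{ij}e_j$ to $Q$, and $(1+1/h)s_{ij}^2/(2a_{ij})$ to $\Gamma$. The node $w_0$ contributes $e_1$, $e_1$ and $1-\gamma$, respectively. By (1),

$$
P=p,\qquad Q=p-L_sz=q,\qquad\Gamma=\gamma+(1-\gamma)=1 .
$$

The claim follows from (3). ∎

Constraints can in turn be approximated by compressions, under a mild sign condition.

**Lemma 5.** *Let $Z\in\mathcal D_0(W)$. Let $\Lambda$ be admissible of dimension $m$ and contain a vector with exactly one negative entry. Then $K_V(Z;\Lambda)\in\overline{\mathcal D_{2m}}$. If $Z$ is symmetric, then $K_V(Z;\Lambda)\in\overline{\mathcal U_{2m}}$.*

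*Proof.* Let $g$ be the node carrying the negative entry. By continuity we may assume that $\Lambda$ has a rational basis in which one vector is positive off $g$. Adding multiples of that vector to the others and rescaling, we get an integer basis with

$$
\ell_1(i)\ge\dots\ge\ell_m(i)\ge1\qquad(i\ne g).
$$

Enlarge each $i\ne g$ to a cluster $i^{(1)}=i,i^{(2)},\dots,i^{(\ell_1(i))}$, and attach pendant nodes $g_1,\dots,g_m$ at $g$. Give all new edges weight $1/\varepsilon$. Put

$$
V_j=\{i^{(t)}:i\ne g,\ t\le\ell_j(i)\}\cup\{g,g_{j+1},\dots,g_m\},\qquad W_j=V_j\cup\{g_j\}.
$$

Then $W_1$ is the full node set and $W_1\supset V_1\supseteq W_2\supset\dots\supset V_m\supseteq V$. The matrix

$$
K_V\,C_{V_m}K_{W_m}\cdots C_{V_2}K_{W_2}\,C_{V_1}(Z_\varepsilon)
$$

belongs to $\mathcal D_{2m}$, and to $\mathcal U_{2m}$ if $Z$ is symmetric. By Lemma 2(1)–(2), it is the reduction of $Z_\varepsilon$ with constraint vectors $\mathbf 1_{V_j}-|V_j|e_{g_j}$. The cluster sums of the $j$-th vector agree with $\ell_j$ off $g$. They also agree at $g$, since both totals are zero. Lemma 2(3) completes the proof. ∎

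Choosing $i$ in (4) as the negative node, we obtain in particular

$$
L+vv^T\in\overline{\mathcal U_2}\quad\text{if }L\in\mathcal U_0\text{ and }v\perp\mathbf 1\text{ has exactly one negative entry.} \tag{5}
$$

*Proof of Theorem 2.* Let $Y\in\mathcal M(V)$. We claim that

$$
Y\in\mathcal B(\mathcal D_0),\qquad\mathcal B(Y)\subseteq\overline{\mathcal D_4}. \tag{6}
$$

Suppose first that $Y=C_V(Z)$ with $Z\in\mathcal D_0(V\cup\{g\})$. By Lemma 2(2) and (3), $Y\in\mathcal B(K_V(Z))$, which is the first claim. Now let $X\in\mathcal B(Y)$. Lemma 3 gives $\hat X\in\mathcal B(Z)$ with $X=C_V(\hat X)$. Lemma 4 gives $\hat X=K_{V\cup\{g\}}(Z';\operatorname{span}(\ell))$ with $Z'\in\mathcal D_0$. By Lemma 2,

$$
X=K_V\big(Z';\operatorname{span}(\ell,\ \mathbf 1_V-ne_g)\big),
$$

and Lemma 5 yields $X\in\overline{\mathcal D_4}$.

An inclusion $\mathcal B(Y_i)\subseteq\overline{\mathcal D_j}$ passes to a limit $Y_i\to Y$ in $\mathcal P$. Indeed, for $X\in\mathcal B(Y)$ the matrices $Y_i+X-Y$ eventually lie in $\mathcal B(Y_i)$. This settles the remaining case $Y\in\mathcal D_0(V)$, since such a $Y$ is the limit of the compressions obtained after attaching one pendant node of vanishing weight.

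Finally, apply further pseudoinversions and Kron reductions to (6), using Lemma 3 and continuity. We get $\mathcal D_{k+2}\subseteq\mathcal B(\mathcal D_k)$ for $k\ge0$, and $\mathcal B(\mathcal D_k)\subseteq\overline{\mathcal D_{k+2}}$ for $k\ge2$. The last inclusion passes to $\overline{\mathcal D_k}$ as above. ∎

Theorem 1 needs two more lemmas. The first removes the closures.

**Lemma 6.** *If $k$ is even and $X-\varepsilon\Pi\in\overline{\mathcal D_k}$ for some $\varepsilon>0$, then $X\in\mathcal D_k$. For any $k$, if $\mathcal D_k(V)$ is dense in $\mathcal P(V)$, then it equals $\mathcal P(V)$. The same holds for $\mathcal U_k$ within the symmetric matrices.*

*Proof.* Kron reductions and compressions onto sets containing $V$ commute with adding a fixed $L\in\mathcal D_0(V)$. For even $k$, it follows that $\mathcal D_k(V)$ is stable under such additions. Choose $X'\in\mathcal D_k(V)$ whose entries differ from those of $X-\varepsilon\Pi$ by less than $\varepsilon/n$. Then $X-X'$ is weight balanced with negative off-diagonal entries. So it lies in $\mathcal D_0(V)$, and $X\in\mathcal D_k$.

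This also proves the density statement for even $k$, since $\mathcal P(V)$ is open. For odd $k$, apply the argument to the pseudoinverses of the members of $\mathcal D_k(V)$, which are the compressions of members of $\mathcal D_{k-1}$. The symmetric case is identical. ∎

**Lemma 7.** *For $n\ge3$, all $X$ in some nonempty open subset of the symmetric members of $\mathcal P(V)$ satisfy*

$$
\operatorname{rank}(X-M)\ge n-2,\qquad\operatorname{rank}(X^\dagger-M)\ge n-2\qquad\text{for all }M\in\mathcal M(V).
$$

*These $X$ have $d(X)\ge2n-4$.*

*Proof.* We first normalize $M$. Write $M=C_V(Z)$ with $Z\in\mathcal D_0$ on at most $n+1$ nodes. By (1),

$$
M_s=\sum_{b\in\mathcal E}w_b\,bb^T,\quad w_b\ge0,\qquad\mathcal E=\{e_i-e_j:i<j\}\cup\{\Pi e_i:i\in V\}. \tag{7}
$$

As in [11], decompose $Z$ into a nonnegative combination of Laplacians of simple directed cycles. For a unit cycle $Z_0$ on nodes $1,\dots,k$, with indices modulo $k$,

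$$
|y^TZ_0x|=\Big|\sum_i(y_i-y_1)(x_i-x_{i+1})\Big|\le\sum_i|y_i-y_{i+1}|\sum_i|x_i-x_{i+1}|\le2k\sqrt{x^TZ_0x\;y^TZ_0y}.
$$

Summing over the cycles and using Cauchy–Schwarz gives

$$
|y^TMx|\le2(n+1)\sqrt{x^TMx\;y^TMy}. \tag{8}
$$

Work in orthonormal coordinates on $\mathbf 1^\perp$, of dimension $r=n-1$. Among the matrices formed by $r$ of the columns $\sqrt{w_b}\,b$, let $F$ maximize $|\det F|$. It is invertible because $M_s$ is pd. By Cramer's rule, every $F^{-1}\sqrt{w_b}\,b$ has entries in $[-1,1]$. So (7) and (8) give, for $M'=F^{-1}MF^{-T}$,

$$
M'_s\succeq I,\qquad\|M'\|\le c:=2(n+1)r|\mathcal E| .
$$

After ordering the columns of $F$, we have $F^{-1}=\Omega B^{-1}$. Here $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_r)$ with $\omega_1\ge\dots\ge\omega_r>0$, and $B$ is one of the finitely many ordered bases drawn from $\mathcal E$.

We now construct $X$. Choose an invertible $U$ such that all minors of $B^{-1}U$ and of $B^{-1}U^{-T}$ are nonzero for every such $B$. A generic $U$ has this property. Put

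$$
X_0=U\Delta^2U^T,\qquad\Delta=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^r),\qquad0<\varepsilon<1 .
$$

Then $F^{-1}X_0F^{-T}=HH^T$ with $H=\Omega B^{-1}U\Delta$. The product of the $k$ largest singular values of $H$ is the norm of its matrix of $k\times k$ minors. It is therefore comparable to $\omega_1\cdots\omega_k\,\varepsilon^{1+\dots+k}$, with constants depending only on $n$ and $U$. Hence the $k$-th singular value is comparable to $\omega_k\varepsilon^k$.

It follows that the ratios of consecutive eigenvalues of $F^{-1}X_0F^{-T}$ tend to infinity as $\varepsilon\to0$, uniformly in $M$. The same holds for $X_0^{-1}=U^{-T}\Delta^{-2}U^{-1}$, by reversing the order of the columns. Fix $\varepsilon$ so that all these ratios exceed $8(c+2c^2)$, and let $X$ be any symmetric matrix with $X_0/2\prec X\prec2X_0$. This changes each eigenvalue by a factor of at most 2. So $X'=F^{-1}XF^{-T}$ has at most one eigenvalue in the interval $[\tfrac12,\,c+2c^2]$.

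Suppose that $X'-M'$ has a kernel of dimension at least 2. The kernel then contains a nonzero $x_++x_-$, where $x_+$ and $x_-$ lie in the spectral subspaces of $X'$ above and below that interval. But then

$$
0=(x_+-x_-)^T(X'-M')(x_++x_-)>2c^2\|x_+\|^2+\tfrac12\|x_-\|^2-2c\|x_+\|\|x_-\|\ge0,
$$

a contradiction. Thus $\operatorname{rank}(X-M)\ge r-1=n-2$, and the same argument applies to $X^\dagger$.

By Theorem 2 and Lemma 3, $X\in\mathcal D_{2m}$ implies $\operatorname{rank}(X-M)\le m$ for some $M\in\mathcal M(V)$. Likewise $X\in\mathcal D_{2m+1}$ implies $\operatorname{rank}(X^\dagger-M)\le m$ for some such $M$. In either case $m\ge n-2$. ∎

*Proof of Theorem 1.* The implication (iii)⟹(i) is trivial, and (i)⟹(ii) is Lemma 1.

(ii)⟹(iii). For $X\in\mathcal P(V)$ and $\varepsilon>0$ put

$$
b=\frac{e_1-e_2}{\sqrt{(e_1-e_2)^TX^\dagger(e_1-e_2)}},\qquad L_\varepsilon=bb^T+\varepsilon\Pi\in\mathcal U_0\subseteq\mathcal D_2. \tag{9}
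$$

The matrix $X-bb^T$ annihilates $\mathbf 1$ and $X^\dagger b$. By Lemma 3 and Theorem 2,

$$
X+\varepsilon\Pi\in\mathcal B^{n-2}(L_\varepsilon)\subseteq\overline{\mathcal D_{2n-2}} .
$$

Letting $\varepsilon\to0$ shows that $\mathcal D_{2n-2}(V)$ is dense, and Lemma 6 applies.

Now let $n\ge4$. The lower bound is Lemma 7. For the upper bound, choose $v$ orthogonal to $\mathbf 1$, $X^\dagger b$ and $(X^\dagger)^Tb$, with $v^TX^\dagger v=1$. Then $X-bb^T-vv^T$ annihilates the independent vectors $\mathbf 1$, $X^\dagger b$ and $X^\dagger v$. With $Y=L_\varepsilon+vv^T$, Lemma 3 gives

$$
(X+\varepsilon\Pi)^\dagger\in\mathcal B^{n-3}(Y^\dagger).
$$

We claim that $Y^\dagger\in\overline{\mathcal D_3}$. Let $\hat L_\delta$ be $L_\varepsilon$ with a pendant node $g$ of weight $\delta$. For large $\tau$, the vector $\hat v=v+\tau(\mathbf 1_V-ne_g)$ has exactly one negative entry. So $\hat Y_\delta=\hat L_\delta+\hat v\hat v^T\in\overline{\mathcal D_2}$ by (5). As $\delta\to0$ we have $C_V(\hat Y_\delta)\to Y$, hence $K_V(\hat Y_\delta^\dagger)\to Y^\dagger$. This proves the claim.

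Theorem 2 now gives $(X+\varepsilon\Pi)^\dagger\in\overline{\mathcal D_{2n-3}}$, and so $X^\dagger\in\overline{\mathcal D_{2n-3}}$. Since $X^\dagger$ ranges over $\mathcal P(V)$, Lemma 6 finishes the proof. ∎

The depth of an individual matrix is related to its distance in rank from the nonnegative graphs.

**Corollary 1.** *If $X\in\mathcal D_{2m}$, then $\operatorname{rank}(X-L)\le m$ for some $L\in\mathcal D_0$. Conversely, if $X\in\mathcal P$ and $\operatorname{rank}(X-L)\le m$ for some $L\in\mathcal D_0$ whose off-diagonal entries are all negative, then $X\in\mathcal D_{2m+2}$.*

*Proof.* The first statement follows from Theorem 2. For the second, take $\varepsilon$ small. Then $X-\varepsilon\Pi\in\mathcal B^m(L-\varepsilon\Pi)\subseteq\overline{\mathcal D_{2m+2}}$, and Lemma 6 applies. ∎

**Remark 1.** Examples 1 and 2 of [4] are weight balanced EEP Laplacians with indefinite symmetric part. They cannot be generated, so for digraphs the generated class is strictly smaller than the EEP class.

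### B. Undirected signed network case

For undirected graphs the closure result of [4, Corollary 2] has a full converse, and the worst case can be determined exactly.

**Theorem 3.** *For a symmetric signed Laplacian $X$ on $n\ge3$ nodes, the following conditions are equivalent:*

*(i) $X$ is obtained from a member of $\mathcal U_0$ by pseudoinversions and Kron reductions;*

*(ii) $X$ is EEP;*

*(iii) $X\in\mathcal U_{2n-4}$.*

*Furthermore, a nonempty open set of such matrices has $d_u(X)=d(X)=2n-4$.*

*Proof.* The implications (iii)⟹(i)⟹(ii) follow from Definition 1, Lemma 1 and Section II-C.

For symmetric $Z$ and a single constraint, (3) has $P=Q$ and $\Gamma>0$. The proof of (6) therefore holds with $\mathcal U$ and $\mathcal B_+$ in place of $\mathcal D$ and $\mathcal B$, using the symmetric parts of Lemmas 3–5. Each further pseudoinversion changes the sign. With $\sigma$ the sign of $(-1)^k$, we obtain

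$$
\mathcal U_{k+2}\subseteq\mathcal B_\sigma(\mathcal U_k)\quad(k\ge0),\qquad
\mathcal B_\sigma(\overline{\mathcal U_k})\subseteq\overline{\mathcal U_{k+2}}\quad(k\ge2). \tag{10}
$$

(ii)⟹(iii). Take $b$ and $L_\varepsilon$ from (9). Choose $v$ supported on three nodes and orthogonal to $\mathbf 1$ and $X^\dagger b$, with $v^TX^\dagger v=1$. After a change of sign if necessary, $v$ has exactly one negative entry.

Complete $b,v$ to a basis $b,v,v_1,\dots,v_{n-3}$ of $\mathbf 1^\perp$ that is orthonormal for the inner product defined by $X^\dagger$. Then

$$
X+\varepsilon\Pi=(L_\varepsilon+vv^T)+\sum_{i=1}^{n-3}v_iv_i^T .
$$

By (5) and (10), this matrix lies in $\overline{\mathcal U_{2n-4}}$. Let $\varepsilon\to0$ and apply Lemma 6.

The last statement follows from Lemma 7 and $d\le d_u$. ∎

Starting from a digraph thus does not improve the worst case for symmetric matrices. For particular matrices, however, the saving is unbounded.

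**Example 1.** Let $n=2h\ge6$, and let $T$ be the orthogonal projector onto

$$
\Big\{x:\ x_{2i-1}=-x_{2i}\text{ for all }i,\ \ \sum_i x_{2i}=0\Big\}.
$$

We show that for small $\varepsilon>0$ the matrix $X_\varepsilon=T+\varepsilon\Pi$ has

$$
d(X_\varepsilon)\le4,\qquad d_u(X_\varepsilon)\ge n-2 .
$$

With $u=(1,-1,\dots,1,-1)^T$, the matrix $T+uu^T/n$ is half the Laplacian of a perfect matching. Corollary 1 gives the first bound.

For the second, note that $X_\varepsilon\to T$ and $\varepsilon X_\varepsilon^\dagger\to\Pi-T$, and that these limits have ranks $h-1$ and $h$. The range of $\Pi-T$ consists of the $x\perp\mathbf 1$ for which $x_{2i-1}-x_{2i}$ is independent of $i$. Since $h\ge3$, neither range contains a vector of $\mathcal E$.

Suppose that $X_\varepsilon\in\mathcal U_{2m}$ (respectively $\mathcal U_{2m+1}$) along a sequence $\varepsilon\to0$. By (10) and Lemma 3, $X_\varepsilon$ (respectively $\varepsilon X_\varepsilon^\dagger$) is the sum of a matrix of the form (7) and a symmetric psd matrix of rank at most $m$. For each $b\in\mathcal E$, evaluate the quadratic form at a kernel vector of the limit that is not orthogonal to $b$. This shows $w_b\to0$. So the limit has rank at most $m$, and $2m\ge n-2$.

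## IV. ELECTRICAL NETWORKS AND EFFECTIVE RESISTANCE

The effective resistances $(e_i-e_j)^TX^\dagger(e_i-e_j)$ of a symmetric $X\in\mathcal P$ are the squared edge lengths of a simplex, and every simplex arises in this way. Under this correspondence, due to Fiedler, $\mathcal U_0$ gives the simplices with no obtuse dihedral angle. Kron reduction passes to a face, and pseudoinversion passes to the *inverse simplex* [12], [13]. Theorem 3 therefore reads as follows.

**Corollary 2.** *Up to congruence, every Euclidean simplex with $n\ge3$ vertices is obtained from a simplex without obtuse dihedral angles by taking faces and passing at most $2n-4$ times to the inverse simplex. The bound is optimal.*

For electrical networks a third operation is natural: parallel connection, which adds Laplacians. Sums and Kron reductions alone never leave $\mathcal D_0$. Yet one sum reduces the number of pseudoinversions needed to one.

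**Theorem 4.** *Every $X\in\mathcal P(V)$ can be written as*

$$
X=K_V(L_1+L_2^\dagger),\qquad L_1\in\mathcal D_0,\quad L_2\in\mathcal U_0,
$$

*with $L_1,L_2$ on a common node set containing $V$. If $X$ is symmetric, one can take $L_1\in\mathcal U_0$.*

*Proof.* The set of matrices of this form is stable under adding members of $\mathcal D_0(V)$, or of $\mathcal U_0(V)$ in the symmetric case. As in Lemma 6, it suffices to prove density.

By Theorems 1 and 3 and Lemma 2, $X=K_V(Z;\Lambda)$ for some $Z\in\mathcal D_0(W)$, symmetric if $X$ is. (For $n=2$ take $Z=X$ and $\Lambda=0$.) By continuity we may assume that $\Lambda$ has an integer basis $\ell_1,\dots,\ell_m$. Put $\ell_0=0$, and choose an integer $\tau$ with $\tau+\ell_j(i)\ge1$ for all $i,j$.

Form $Z_\varepsilon$ by attaching pendant nodes, and color the nodes so that the cluster of $i$ has $\tau+\ell_j(i)$ nodes of color $j$, for $j=0,\dots,m$. The color classes $S_j$ have equal size. The vectors $\mathbf 1_{S_j}-\mathbf 1_{S_0}$ have cluster sums $\ell_j$. They span the space $\tilde\Lambda$ of vectors in $\mathbf 1^\perp$ that are constant on each class.

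Let the columns of $\tilde N$ be an orthonormal basis of $\tilde\Lambda$, and put $G=\sum_j\Pi_{S_j}=\Pi-\tilde N\tilde N^T$. For $0<\delta<1$ set

$$
L_2=(\delta^{-1}-\delta)G+\delta\Pi\in\mathcal U_0,\qquad\text{so that}\qquad L_2^\dagger=\delta G+\delta^{-1}\tilde N\tilde N^T .
$$

The equation $(Z_\varepsilon+L_2^\dagger)f=y$ is system (2) for $Z_\varepsilon+\delta G$, with the relaxed constraint $\tilde N^Tf=\delta\lambda$. Hence $K_V(Z_\varepsilon+L_2^\dagger)\to K_V(Z_\varepsilon;\tilde\Lambda)$ as $\delta\to0$. By Lemma 2(3), the latter tends to $K_V(Z;\Lambda)$ as $\varepsilon\to0$. ∎

With sums allowed, $\mathcal P$ is also essentially the largest possible class. The maximality half of the next statement is a familiar argument for convex invertible cones [14].

**Corollary 3.** *Let $\mathcal C\supseteq\mathcal D_0$ be a class of weight balanced EEP Laplacians that is closed under pseudoinversion, sums, and Kron reduction whenever it is defined. Then $\mathcal P\subseteq\mathcal C$, and every member of $\mathcal C$ has psd symmetric part.*

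*Proof.* The inclusion is Theorem 1. Suppose that $X\in\mathcal C$ and $x^TXx<0$ for some $x\perp\mathbf 1$. Put $y=-Xx$ and

$$
Y=\frac{yy^T}{x^Ty}+\Pi-\frac{xx^T}{x^Tx}\in\mathcal P .
$$

Then $(X+Y)x=0$. So $X+Y\in\mathcal C$ has corank at least 2 and is not EEP, a contradiction. ∎

## V. CONCLUSIONS AND FUTURE WORK

Pseudoinversion and Kron reduction generate all symmetric EEP Laplacians from connected nonnegative undirected graphs, with exactly $2n-4$ pseudoinversions in the worst case for $n\ge3$. From strongly connected, weight balanced nonnegative digraphs they generate the Laplacians with psd symmetric part of corank 1. One parallel connection reduces both counts to a single pseudoinversion.

Two questions remain open. For digraphs we have not decided between $2n-4$ and $2n-3$ when $n\ge4$, and for $n=3$ our bounds are 2 and 4. Also, the size of our starting graphs depends on the target matrix, and we do not know the best trade-off between this size and the number of pseudoinversions.
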